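# Exact Overshoot of Geometric PD Attitude Control of a Rigid Body on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst-case overshoot of two attitude controllers that T. Lee built from the error function $\Psi=2-\sqrt{1+\mathrm{tr}[R_d^TR]}$: a tracking controller, and a stabilizing controller that does not use the inertia matrix. The motion starts with zero angular velocity error and any attitude error below $180^\circ$. Overshoot is the largest increase of $\sqrt\Psi$, relative to its initial value. For all positive scalar gains and every physically realizable inertia matrix, the worst case equals the textbook overshoot of a linear oscillator with the damping ratio $\zeta$ of the largest principal axis. In particular, the error decreases monotonically in all such maneuvers if and only if $\zeta\ge1$. For $\zeta\ge\sqrt{5/12}\approx0.645$, the same formula is also exact for the error angle.

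## I. Introduction

Proportional-derivative (PD) feedback is a standard way to reorient a spacecraft or an aerial vehicle, and its stability for large rotations is well understood [1], [2], [3]. Its gains are commonly chosen from a single-axis linear model. A damping ratio $\zeta$ is selected, and the overshoot is predicted to be

$$M(\zeta)=\begin{cases}\exp\!\big(-\pi\zeta/\sqrt{1-\zeta^2}\big), & 0<\zeta<1,\\ 0, & \zeta\ge1.\end{cases}\tag{1}$$

A large rotation of an asymmetric body is far from this model. The three axes respond at different rates, the rotation axis moves, and the gyroscopic moment transfers energy between the axes.

Lee [4] introduced an error function on $\mathsf{SO}(3)$ whose restoring moment keeps growing up to $180^\circ$, in order to obtain good transients uniformly in the initial attitude error. He gave a tracking controller that cancels the gyroscopic moment, and an inertia-free controller that leaves it in the loop. For the second one he obtained a weaker Lyapunov estimate, and he expected slower convergence. This raises a question: how far can these controllers overshoot in a large maneuver, and does ignorance of the inertia make it worse?

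Earlier results do not answer this. The energy estimate in [4] shows only that, starting from rest, the error stays below its initial value. Wie, Weiss and Arapostathis [2] reduce a rest-to-rest maneuver to a single-axis motion, but they cancel the gyroscopic moment and use gain matrices proportional to the inertia matrix. Meyer's response envelopes [5] describe worst-case large-angle responses, and they are computed for a given system. Prescribed performance methods, such as [6], limit overshoot by designing a different controller. The closest result is the no-overshoot rule of Chan-Zheng, Borja and Scherpen [7] for mechanical systems. Here it reads $\zeta\ge1$, but it is a statement about the spectrum of the linearization. For a single degree of freedom with a softening spring, the nonlinear sufficiency of linear critical damping is the classical phase plane argument of [8].

In this paper, we show that (1) is the exact worst-case overshoot of $\sqrt\Psi$ for both controllers of [4]. This holds for all positive scalar gains and every physically realizable inertia matrix, over all maneuvers that start with zero angular velocity error and an attitude error below $180^\circ$. The main step is a comparison with a linear oscillator that does not separate the motion into modes. The gyroscopic moment is absorbed by using the triangle inequalities between the principal moments of inertia. To our knowledge, this is the first sharp overshoot bound for large three-axis maneuvers under inertia-free PD feedback.

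Section II gives the model. Section III develops the comparison and proves the main result, Proposition 5. Section IV evaluates it for the example of [4].

## II. Attitude Dynamics of a Rigid Body

Let $R\in\mathsf{SO}(3)$ be the attitude of a fully actuated rigid body. Let $\Omega,u\in\mathbb R^3$ be its angular velocity and the control moment in the body frame. Then

$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,$$

where $\hat xy=x\times y$, and the inertia matrix $J$ is symmetric and positive definite.

We call $J$ *physically realizable* if its eigenvalues satisfy

$$|J_j-J_k|\le J_i\quad\text{whenever }\{i,j,k\}=\{1,2,3\}.\tag{2}$$

Every mass distribution has this property, since $J_j+J_k-J_i=2\int r_i^2\,dm$ in principal axes. We assume (2) throughout.

## III. Overshoot of Geometric Control on SO(3)

### A. Attitude Error Function

Let $R_d(t)$ be a smooth command with $\dot R_d=R_d\hat\Omega_d$. Write $R_d^TR=\exp(\theta\hat n)$, where $\|n\|=1$ and $\theta\in[0,\pi]$ is the error angle. The error function and the error vectors of [4] are

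$$\Psi=2-\sqrt{1+\mathrm{tr}[R_d^TR]}=4\sin^2\frac\theta4,\qquad e_R=\sin\frac\theta2\;n,\qquad e_\Omega=\Omega-R^TR_d\Omega_d.$$

They are smooth where $\Psi<2$, that is, where $\theta<\pi$. The quantity $\sqrt\Psi$ is the distance between the nearest unit quaternions representing $R$ and $R_d$.

For constants $k_R,k_\Omega>0$, the two controllers of [4] are

$$u=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega-J(\hat\Omega R^TR_d\Omega_d-R^TR_d\dot\Omega_d),\tag{3}$$

and, when $R_d$ is fixed,

$$u=-k_Re_R-k_\Omega e_\Omega.\tag{4}$$

Since $e_R$ is the vector part of the error quaternion with positive scalar part, (4) is also the usual quaternion PD law. Both closed loops have the form

$$J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\gamma\,(Je_\Omega)\times e_\Omega,\qquad \frac d{dt}(R_d^TR)=R_d^TR\,\hat e_\Omega,\tag{5}$$

with $\gamma=0$ for (3) and $\gamma=1$ for (4). The linearization about the largest principal axis has the damping ratio

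$$\zeta=\frac{k_\Omega}{\sqrt{2k_R\lambda_{\max}(J)}}.$$

A *maneuver from rest* is a solution of (5) with $0<\Psi(0)<2$ and $e_\Omega(0)=0$. A three-axis motion usually passes beside the command instead of through it, so we define its overshoot as the largest rebound of the error:

$$\mathcal O=\sup_{0\le t_1\le t_2}\frac{\sqrt{\Psi(t_2)}-\sqrt{\Psi(t_1)}}{\sqrt{\Psi(0)}}.$$

For a single-axis oscillation, this is the usual ratio of the first peak beyond the command to the initial error, measured by $\sqrt\Psi$. It vanishes exactly when the error never increases.

### B. Attitude Error Dynamics

Let $\omega_n=\sqrt{k_R/(2\lambda_{\max}(J))}$. From now on, time is measured in units of $1/\omega_n$. Define

$$x=2e_R,\qquad \omega=\frac{e_\Omega}{\omega_n},\qquad q=\cos\frac\theta2,\qquad A=\frac{J}{\lambda_{\max}(J)},\qquad c=2\zeta.$$

By the quaternion kinematics, (5) becomes

$$A\dot\omega=-s+\gamma g,\qquad \dot x=q\omega+\tfrac12x\times\omega,\qquad \dot q=-\tfrac14x\cdot\omega,\tag{6}$$

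where $s=x+c\omega$ and $g=(A\omega)\times\omega$. The analysis uses four scalars:

$$X=4\Psi=8(1-q),\qquad K=\omega\cdot A\omega,\qquad W=\|\omega\|^2,\qquad h=\omega\cdot(2x+c\omega).$$

We write $X_0=X(0)$.

**Proposition 1.** *While $\Psi<2$, the following statements hold.*

(i) *We have $\|x\|^2\le X$, $\;0\le K\le W$, and*
$$\dot X=2x\cdot\omega=h-cW,\qquad \dot K=-h-cW.\tag{7}$$

(ii) *For every $\rho\in\mathbb R$,*
$$\tfrac12\dot h\le qW-\rho(h+cW)+\rho^2K+\tfrac14K(W-K).\tag{8}$$

(iii) *A maneuver from rest exists for all $t\ge0$, and it satisfies $X+K\le X_0<8$.*

*Proof.* We have $\|x\|^2=4(1-q^2)\le8(1-q)$ and $0<A\le I$. Also $g\cdot\omega=0$ and $2s\cdot\omega=h+cW$. With (6), these give (i). By (7), $\frac{d}{dt}(X+K)=-2cW\le0$, which gives (iii).

Next, (6) yields

$$\tfrac12\dot h=s\cdot\dot\omega+\omega\cdot\dot x=qW-s\cdot A^{-1}s+\gamma\,s\cdot A^{-1}g.$$

Substitute $s=y+\rho A\omega$, which defines $y$. Since $g\cdot\omega=0$,

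$$\tfrac12\dot h=qW-2\rho\,s\cdot\omega+\rho^2K-y\cdot A^{-1}y+\gamma\,y\cdot A^{-1}g.$$

By completing the square, the sum of the last two terms is at most $\frac14g\cdot A^{-1}g$.

Work in principal axes, and let $A_i\in(0,1]$ be the eigenvalues of $A$. Using (2), and then $|A_j-A_k|\le A_j(1-A_k)+A_k(1-A_j)$, we obtain

$$g\cdot A^{-1}g=\sum_{\rm cyclic}\frac{(A_j-A_k)^2}{A_i}\omega_j^2\omega_k^2\le\sum_{j<k}|A_j-A_k|\,\omega_j^2\omega_k^2\le\sum_{j,k}A_j(1-A_k)\,\omega_j^2\omega_k^2=K(W-K).$$

This shows (ii). ∎

The term $W-K$ vanishes for rotations about the largest principal axis. Thus, the gyroscopic moment can do harm only when lighter axes are moving, and those axes dissipate more energy per unit of kinetic energy.

### C. Overdamped Gains

We first treat $\zeta\ge1$. Here the initial angular velocity error need not vanish.

**Proposition 2.** *Let $\zeta\ge1$ and $0<\Psi(0)<2$. Suppose that*

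$$\|k_Re_R+k_\Omega e_\Omega\|\le k_R\|e_R\|\tag{9}$$

*holds at $t=0$, as it does for a maneuver from rest. Then, for either controller, (9) holds for all $t\ge0$, and $\Psi$ is strictly decreasing. In particular, the inertia-free control moment (4) satisfies $\|u(t)\|\le k_R\|e_R(0)\|<k_R$.*

*Proof.* Since $\|s\|^2-\|x\|^2=ch$, condition (9) is equivalent to $h\le0$. In that case $cW\le-2x\cdot\omega\le2\sqrt{XW}$, so $W\le X$, because $c\ge2$.

Consider a state with $h=0$ other than the equilibrium. If $\omega=0$, then $\dot h=-2x\cdot A^{-1}x<0$. If $\omega\ne0$, use (8) with $\rho=1$, together with $K-cW\le-W$ and $K(W-K)\le W^2/4$:

$$\tfrac12\dot h\le-(1-q)W+\frac{W^2}{16}=-\frac{XW}8+\frac{W^2}{16}<0.$$

By uniqueness, the solution does not reach the equilibrium in finite time. Hence $h<0$ for $t>0$, and (7) gives $\dot X<0$. The bounds $W\le X\le X_0<8$ show that the solution exists for all $t\geq 0$. Finally, $\|e_R\|=\sin(\theta/2)$ decreases with $\Psi$. ∎

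### D. Comparison with a Linear Oscillator

Now let $0<c<2$, and write $c=2\cos\beta$ with $0<\beta<\pi/2$. Let $\phi(\tau)$ solve

$$\phi''+c\phi'+\phi=0,\qquad\phi(0)=1,\qquad\phi'(0)=0.$$

Its speed $v=-\phi'$ satisfies $v'=\phi-cv$. It also solves the same second-order equation as $\phi$, with $v(0)=0$ and $v'(0)=1$. There are three special times $\tau_1<\tau_2<\tau_3$:

- At $\tau_1=\beta/\sin\beta$, the speed reaches its maximum $\kappa$.
- At $\tau_2$, $\phi$ first vanishes, with speed $\nu=v(\tau_2)$.
- At $\tau_3=\pi/\sin\beta$, $\phi$ reaches its minimum $-M$, where $M=M(\zeta)$.

Since $\phi(\tau_2+\tau)=-\nu v(\tau)$, we have $M=\kappa\nu$.

On $(0,\tau_3)$, define

$$\rho=-\frac{v'}v,\qquad\mu=\frac\phi v=c-\rho,\qquad\Delta=1-c\rho+\rho^2=1-\rho\mu>0.$$

Differentiating $\rho$ and $v^2\Delta=v^2+cvv'+v'^2$ gives

$$\rho'=\Delta,\qquad v^2\Delta=e^{-c\tau}.\tag{10}$$

Thus $\rho$ increases from $-\infty$ to $\infty$, with $\rho(\tau_1)=0$ and $\rho(\tau_2)=c$. It follows that $\nu^2=e^{-c\tau_2}$ and $\kappa^2=e^{-c\tau_1}=e^{-2\beta\cot\beta}$. In particular, $\kappa$ is a decreasing function of $c$. Since $v^2(1+\rho^2)=v^2+v'^2$ is nonincreasing in $\tau$,

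$$\rho v^2\le\tfrac12\kappa^2\quad\text{on }[\tau_1,\tau_3).\tag{11}$$

We choose the weight $\alpha=\min\{1,\,3c^2/5\}$. It satisfies

$$\alpha(1+2c\kappa^2)\le c^2.\tag{12}$$

To see this, note that $c\kappa^2=ce^{-c\tau_1}\le1/(e\tau_1)$. If $c^2\le2$, then $\tau_1\ge\pi/(2\sqrt2)>3/e$, so $1+2c\kappa^2\le5/3$. If $c^2\ge2$, then $\tau_1\ge1$ gives $1+2c\kappa^2\le2$.

For a maneuver from rest, define two functions of the time $t$ of the rigid body and the time $\tau$ of the oscillator:

$$F(t,\tau)=K-\frac\rho\mu X-e^{-c\tau}X_0,\qquad 0\le\tau<\tau_2,$$

$$G(t,\tau)=\rho h+(1-\rho^2)K-e^{-c\tau}X_0,\qquad\tau_1\le\tau<\tau_3.$$

The coefficient $-\rho/\mu=v'/\phi$ extends smoothly to $\tau=0$, where it equals $1$. Both functions would vanish at $t=\tau$ if the body moved exactly like the oscillator.

**Proposition 3.** *Let $0<c<2$. For every maneuver from rest and all $t\ge0$, the following statements hold.*

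(i) *$F\le0$ for $0\le\tau<\tau_2$.*

(ii) *If $\alpha<1$, then $(1-\alpha)F+\alpha G\le0$ for $\tau_1\le\tau<\tau_2$.*

(iii) *If $\alpha=1$, then $G\le0$ for $\tau_1\le\tau<\tau_3$.*

*Proof.* Let $\mathcal D=\partial_t+\partial_\tau+c$. From (7), (10) and $\|x\|^2\le X$,

$$\mathcal DF=-c\Big(W+\frac{2x\cdot\omega}\mu+\frac X{\mu^2}\Big)-c(W-K)\le-c(W-K).\tag{13}$$

So $e^{c\tau}F$ is nonincreasing along each line on which $\tau-t$ is constant. Followed backward, such a line reaches $\tau=0$ or $t=0$. At $\tau=0$, we have $F=X+K-X_0\le0$. At $t=0$, we have $e^{c\tau}F=X_0(e^{c\tau}v'/\phi-1)$. This vanishes at $\tau=0$, and its derivative is $-cX_0e^{c\tau}v^2/\phi^2\le0$. This shows (i).

Next,

$$\mathcal DG=\rho\dot h-(1-\rho^2)(h+cW)+\Delta(h-2\rho K)+c\rho h+c(1-\rho^2)K.$$

Since $\rho\ge0$, we may insert (8) with this same $\rho$ and with $q\le1$. The terms in $h$ cancel, and we obtain

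$$\mathcal DG\le-\big(c-2\rho+c\rho^2-\tfrac12\rho K\big)(W-K).\tag{14}$$

We prove (ii) and (iii) together, omitting the terms with the factor $1-\alpha$ when $\alpha=1$. Fix a compact rectangle $[0,T]\times[\tau_1,\bar\tau]$ in the stated domain. Take $\delta>0$ so small that $Y(t)=X_0+\delta(1+t)\le8$ on $[0,T]$, and define

$$B=(1-\alpha)F+\alpha G-\delta(1+t)e^{-c\tau}=-(1-\alpha)\frac\rho\mu X+\alpha\rho h+(1-\alpha\rho^2)K-e^{-c\tau}Y.$$

We have $B<0$ at $t=0$, since $h=K=0$ there. We also have $B<0$ at $\tau=\tau_1$, since $G=F\le0$ there.

Suppose that $B$ is not negative on the whole rectangle, and take a zero of $B$ with the smallest $t$. At this point $t>0$, $\rho>0$, $\partial_tB\ge0$ and $\partial_\tau B\ge0$. Hence $\mathcal DB\ge0$. Using $\rho$ as the coordinate in place of $\tau$, we also get from (10) that

$$0\le\frac\partial{\partial\rho}\Big(\frac B\rho\Big)=-(1-\alpha)\Big(\frac X{\mu^2}-v^2Y\Big)-\Big(\frac1{\rho^2}+\alpha\Big)(K-v^2Y).\tag{15}$$

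We claim that $K\le v^2Y$ at this point. For $\alpha=1$, this is immediate from (15). For $\alpha<1$, suppose that $K>v^2Y$. Then (i) gives

$$\frac\rho\mu X\ge K-v^2\Delta X_0>v^2Y(1-\Delta)=v^2Y\rho\mu.$$

So $X/\mu^2>v^2Y$, which contradicts (15) and proves the claim.

By (11) and $Y\le8$, it follows that $\rho K\le4\kappa^2$. Now combine (13), (14), the inequality $2\rho-c\rho^2\le1/c$, and (12):

$$\mathcal DB\le-\Big[c-\alpha\Big(\frac1c+2\kappa^2\Big)\Big](W-K)-\delta e^{-c\tau}<0.$$

This is a contradiction. Hence $B<0$ on the rectangle, and letting $\delta\to0$ shows (ii) and (iii). ∎

When $\alpha<1$, we need one more inequality. It concerns only the linear oscillator.

**Proposition 4.** *Let $0<c^2<5/3$ and $\tau_1<\tau<\tau_2$. With $N=1+\alpha\rho\mu$ and $\sigma=\mu/\rho$,*

$$e^{c(\tau_2-\tau)}\le N+\frac{\kappa^2}{1-\alpha}N^2\sigma.\tag{16}$$

*Proof.* Put $C=c^2$, $w=\mu/c\in(0,1)$, and $\varepsilon=1-\alpha=1-3C/5$. Then $N=1+\alpha Cw(1-w)$ and $\sigma=w/(1-w)$. By (10), the left side of (16) is

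$$H=\exp\int_0^w\frac{C\,dz}{1-Cz(1-z)}.$$

We first show that, for $0\le w\le1$,

$$H\le P:=1+Cw+aC^2w^2,\qquad a=\begin{cases}3/2,&C\le1,\\(9C-3)/4,&1\le C\le5/3.\end{cases}\tag{17}$$

For fixed $w$, the function $(H-1-Cw)/C^2$ is a power series in $C$ with nonnegative coefficients, convergent for $C<4$. It is therefore nondecreasing and convex in $C$, and it suffices to check (17) at $C=1$ and $C=5/3$. The ratio $P/H$ equals $1$ at $w=0$. For $w>0$, its derivative has the sign of

$$2(a-1)+(1-3aC)w+2aCw^2.$$

- For $C=1$ and $a=3/2$, this is $(1-2w)(1-\frac32w)$, so only $w=2/3$ must be checked. There $\log H=\frac2{\sqrt3}\big(\frac\pi6+\arctan\frac1{3\sqrt3}\big)<0.83<\log\frac73=\log P$.
- For $C=5/3$ and $a=3$, this is $2(1-w)(2-5w)$, so only $w=1$ must be checked. There $\log H=2\sqrt{20/7}\,\arctan\sqrt{5/7}<2.38<\log11=\log P$.

This shows (17). Consequently,

$$H-N\le w\big[C\varepsilon+C^2(a+\tfrac35)w\big],\qquad N^2\sigma\ge w\Big[\frac1{1-w}+\tfrac65C^2w\Big].$$

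Thus (16) follows if, for some $0<k\le\kappa^2$,

$$C\varepsilon^2+C^2\big[\varepsilon(a+\tfrac35)-\tfrac65k\big]w\le\frac k{1-w}.\tag{18}$$

Let $b_0$ and $b_1>0$ be upper bounds for $C\varepsilon^2$ and for the coefficient of $w$ on the left side. Since $(1-w)(b_0+b_1w)\le(b_0+b_1)^2/(4b_1)$, it suffices that $(b_0+b_1)^2\le4kb_1$. We use the following values.

| Range of $C$ | $k$ | Coefficient of $w$ in (18) | $b_0$ | $b_1$ | $(b_0+b_1)^2$ | $4kb_1$ |
|---|---|---|---|---|---|---|
| $(0,1]$ | 0.29 | $C^2(1.752-1.26C)$ | 0.25 | 0.51 | 0.5776 | 0.5916 |
| $[1,4/3]$ | 0.25 | $C^2(-0.45+2.34C-1.35C^2)$ | 0.16 | 0.61 | 0.5929 | 0.61 |
| $[4/3,5/3)$ | 0.20 | $C^2(-0.39+2.34C-1.35C^2)$ | 0.054 | 0.59 | 0.414736 | 0.472 |

The values of $k$ are admissible because $\kappa^2$ is decreasing, and it exceeds $0.298$, $0.258$, $0.207$ at $C=1$, $4/3$, $2$, respectively. The function $C\varepsilon^2$ has its maximum $20/81$ at $C=5/9$ and then decreases, which gives $b_0$. The three polynomials attain their maxima on their ranges at $C\approx0.927$, $C\approx1.156$ and $C=4/3$. These maxima are below $0.502$, $0.603$ and $0.587$, which gives $b_1$. ∎

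### E. Exact Overshoot

We now state the main result.

**Proposition 5.** *Let $J$ be positive definite and satisfy (2), and let $k_R,k_\Omega>0$. Use either the tracking controller (3), or the inertia-free controller (4) with a fixed command. Then, for every maneuver from rest and all $0\le t_1\le t_2$,*

$$\sqrt{\Psi(t_2)}-\sqrt{\Psi(t_1)}\le M(\zeta)\sqrt{\Psi(0)}.\tag{19}$$

*If $\zeta\ge\sqrt{5/12}$, then also*

$$\Psi(t_2)-\Psi(t_1)\le M(\zeta)^2\,\Psi(0),\qquad\theta(t_2)-\theta(t_1)\le M(\zeta)\,\theta(0).\tag{20}$$

*For each $J$, $k_R$, $k_\Omega$, these constants are the smallest possible. In particular, the supremum of $\mathcal O$ over all maneuvers from rest is $M(\zeta)$. The error decreases monotonically in all of them if and only if $k_\Omega^2\ge2k_R\lambda_{\max}(J)$.*

*Proof.* The case $\zeta\ge1$ follows from Proposition 2. Let $\zeta<1$.

*The case $\zeta\ge\sqrt{5/12}$.* Here $\alpha=1$. Define a function $\Phi:[0,\infty)\to[0,M^2X_0]$ by

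$$\Phi\big(X_0v(\tau)^2\big)=X_0\big(M^2-\phi(\tau)^2\big)\quad\text{for }\tau_2\le\tau\le\tau_3,$$

and by $\Phi(K)=M^2X_0$ for $K\ge\nu^2X_0$. On the first branch, $\Phi'=\phi/v'=1-c/\rho$. This vanishes at $K=\nu^2X_0$ and tends to $1$ as $K\to0$, so $\Phi$ is continuously differentiable. We show that $X+\Phi(K)$ is nonincreasing.

If $K\ge\nu^2X_0$, then $G(t,\tau_2)\le0$ gives $ch\le\nu^2X_0-(1-c^2)K\le c^2K$. Therefore $\dot X=h-cW\le0$.

If $0<K<\nu^2X_0$, choose $\tau\in(\tau_2,\tau_3)$ with $K=X_0v(\tau)^2$. By (10), the inequality $G(t,\tau)\le0$ becomes $h\le(2\rho-c)K$. Since $\rho>c$ and $K\le W$, (7) gives

$$\frac d{dt}\big(X+\Phi(K)\big)=\frac c\rho\big[h-(2\rho-c)W\big]\le0.$$

If $K=0$, then $\omega=0$ and the derivative vanishes.

It follows that $X(t_2)-X(t_1)\le\Phi(K(t_1))\le M^2X_0$, which is the first part of (20). This implies (19), because $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$.

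For the angle, write $\theta_i=\theta(t_i)$, and suppose that $\theta_2\ge\theta_1$. Since $\theta_1+\theta_2<2\pi$,

$$\sin^2\frac{\theta_2-\theta_1}4\le\sin\frac{\theta_2-\theta_1}4\sin\frac{\theta_2+\theta_1}4=\frac{\Psi(t_2)-\Psi(t_1)}4\le M^2\sin^2\frac{\theta(0)}4\le\sin^2\frac{M\theta(0)}4.$$

The last step uses the concavity of the sine. This gives the second part of (20).

*The case $\zeta<\sqrt{5/12}$.* Let $\xi=\sqrt X$, $\xi_0=\xi(0)$ and $m=M\xi_0$. Suppose that (19) fails, so that $\xi(t_2)-\xi(t_1)>m$. We may replace $t_1$ by a minimizer of $X$ on $[0,t_2]$. This is an interior point, since $X(t_1)<X(t_2)\le X_0$. Hence $\dot X(t_1)=0$, and $h=cW\ge cK$ at $t_1$.

Write $\xi_1=\xi(t_1)$. For every $\tau\in(\tau_1,\tau_2)$, Proposition 3(ii), the identity $\nu^2=e^{-c\tau_2}$, and (16) give

$$NK(t_1)\le e^{-c\tau}X_0+\frac{(1-\alpha)\xi_1^2}\sigma\le N\nu^2X_0+\frac{m^2N^2\sigma}{1-\alpha}+\frac{(1-\alpha)\xi_1^2}\sigma.$$

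The product $N\sigma$ takes every positive value on $(\tau_1,\tau_2)$. If $\xi_1>0$, choose $\tau$ so that $mN\sigma=(1-\alpha)\xi_1$. If $\xi_1=0$, let $\tau\to\tau_2$. In both cases,

$$K(t_1)\le\nu^2X_0+2m\xi_1.\tag{21}$$

We show that this kinetic energy is too small to raise $\xi$ by more than $m$. Define $\bar K(l)$ for $l\ge0$ by

$$\bar K\big(-\xi_0\phi(\tau)\big)=X_0v(\tau)^2\quad\text{for }\tau_2\le\tau\le\tau_3,\qquad\bar K(l)=m^2-l^2\quad\text{for }l\ge m.$$

This function is continuously differentiable. With $\bar K_+=\max\{\bar K,0\}$, it satisfies

$$\bar K(0)=\nu^2X_0,\qquad\bar K'=-2l-2c\sqrt{\bar K_+}.$$

On $[t_1,t_2]$, put $l=\xi-\xi_1\ge0$ and

$$Z=K-\bar K(l)-2\xi_1(m-l).$$

By (21), $Z(t_1)\le0$. Since $|\dot X|\le2\sqrt{XW}$, the function $\xi$ is Lipschitz, with $|\dot\xi|\le\sqrt W$ almost everywhere. From $\dot K=-2\xi\dot\xi-2cW$, we obtain

$$\dot Z=-2c\Big(W-\dot\xi\sqrt{\bar K_+(l)}\Big)\quad\text{almost everywhere.}$$

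Wherever $Z>0$, we have $\bar K_+(l)\le K\le W$, and so $\dot Z\le0$. Thus $Z\le0$ on $[t_1,t_2]$. But $l(t_2)>m$, so

$$Z(t_2)=K+(l^2-m^2)+2\xi_1(l-m)>0.$$

This contradiction shows (19).

*Sharpness.* Let $n$ be a unit eigenvector for $\lambda_{\max}(J)$, and consider $R_d^TR=\exp(\vartheta\hat n)$ with a signed angle $\vartheta$. The gyroscopic term vanishes, and (6) reduces to

$$\ddot\vartheta+c\dot\vartheta+2\sin\frac\vartheta2=0.$$

Starting from rest, $\vartheta(t)/\vartheta(0)\to\phi(t)$ uniformly on $[0,\tau_3]$ as $\vartheta(0)\to0$. With $t_1=\tau_2$ and $t_2=\tau_3$, the ratio of the two sides of each inequality in (19) and (20) tends to $1$. In particular, some maneuver from rest is not monotone whenever $\zeta<1$. ∎

### F. Properties

Proposition 5 gives an exact tuning rule. For $0<M_*<1$, every maneuver from rest satisfies $\mathcal O\le M_*$ if and only if

$$k_\Omega\ge\sqrt{2k_R\lambda_{\max}(J)}\;\frac{|\log M_*|}{\sqrt{\pi^2+\log^2M_*}}.$$

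An upper bound on $\lambda_{\max}(J)$ is enough to apply this rule. The principal axes and the two smaller moments of inertia are not needed. The rule is the same for (3) and (4), so cancelling the gyroscopic moment does not improve the worst-case overshoot. This conclusion concerns overshoot only, and it does not compare settling times.

For $\zeta<\sqrt{5/12}$, we have proved the exact constant for $\sqrt\Psi$, but not for the angle. Since $\sqrt\Psi=2\sin(\theta/4)$ and $\theta\le\theta(0)<\pi$, (19) still gives

$$\theta(t_2)-\theta(t_1)\le4M(\zeta)\tan\frac{\theta(0)}4\le\frac4\pi M(\zeta)\,\theta(0).$$

We do not know whether the factor $4/\pi$ can be removed in this range. All of these bounds concern the magnitude of the attitude error, and not individual Euler angles.

Assumption (2) enters only through the bound on $g\cdot A^{-1}g$ in Proposition 1. The results for the tracking controller (3), where $\gamma=0$, therefore hold for every positive definite $J$.

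## IV. Numerical Examples

We evaluate the bounds for the body and the proportional gain used in [4]:

$$J=\mathrm{diag}[3,2,1]\ \mathrm{kg\,m^2},\qquad k_R=12.$$

This inertia matrix satisfies (2). The table below follows from (20), without simulation. It applies to every maneuver from rest, about any axis and with any initial angle below $180^\circ$.

| $k_\Omega$ | $\zeta$ | Worst-case overshoot | Bound on any rebound of $\theta$ |
|---|---|---|---|
| $6$ | $1/\sqrt2$ | $e^{-\pi}\approx4.32\%$ | $7.8^\circ$ |
| $8.4$ | $\sqrt{0.98}$ | $e^{-7\pi}\approx2.8\times10^{-10}$ | $5.1\times10^{-8}$ degrees |
| $\sqrt{72}\approx8.485$ | $1$ | $0$ | $0$ |

The second row is the gain chosen in [4], where the inertia-free controller was simulated from rest for one initial attitude. It lies about one percent below the exact threshold for monotone convergence. At that threshold and above, Proposition 2 also shows that the inertia-free control moment stays below $12\ \mathrm{Nm}$ in every maneuver from rest.

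## V. Conclusion

We have determined the worst-case overshoot of $\sqrt\Psi$ for the two geometric PD controllers of [4], over all maneuvers that start with zero angular velocity error and an attitude error below $180^\circ$. For every physically realizable inertia matrix and all positive scalar gains, it equals the linear overshoot about the largest principal axis. The same is true of the error angle when $\zeta\ge\sqrt{5/12}$. Large rotations, unequal moments of inertia and an uncancelled gyroscopic moment therefore require no extra damping margin against this overshoot.
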